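# Sharp High-Dimensional Limits on Learning a Spherical Distribution from Multiple Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator trained against $K$ discriminators, each seeing an $m$-dimensional linear projection of $d$-dimensional data, is globally optimal as soon as it matches $K$ marginals. The error this leaves is known to decay like $K^{-1/(d-m)}$, up to factors that depend on the dimension. Since this rate stays near one until $K$ is exponential in $d$, those factors decide what the guarantee means. We determine them for uniform data on the sphere, when $m=o(d)$ and $\log K=o(d^2)$. Every choice of projections admits an optimal generator at Wasserstein distance at least $(1-o(1))\arcsin K^{-1/(d-m)}$ from the data. With high probability, Gaussian projections attain this limit. For non-uniform densities on the sphere whose logarithms have first and second derivatives of size $O(d)$, we show in a high-resolution regime that the best achievable error is asymptotically the $K$-point quantization error. It is attained by projecting onto data samples.

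## 1 Introduction

A generative adversarial network (GAN) learns a distribution through the tests that its discriminator can apply (Goodfellow et al., 2014). To keep those tests from becoming too strong during training, Neyshabur et al. (2017) replaced the discriminator with an array of $K$ discriminators, each restricted to one random projection. Their Theorem A.2 addresses the cost of this restriction. It states that two compactly supported densities with the same $K$ random $m$-dimensional marginals differ by $O(K^{-1/(d-m)})$, relative to the support radius and the Lipschitz constant of their difference.

This guarantee is hard to interpret in the high dimensions for which the method was designed. A factor of two in the constant is worth a factor of $2^{d-m}$ in the number of discriminators. A constant of order $1/\sqrt d$ would mean that a few projections give small error, while a constant of order $\sqrt d$ would make the bound vacuous even at $K=100^d$. Knowing the optimal exponent of $K$ therefore tells us neither how many projections are needed, nor whether designed projections could do exponentially better than random ones.

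We answer both questions for uniform data on the sphere and $m=o(d)$. To force a fixed angular error $\theta\in(0,\pi/2)$,
$$K=(1/\sin\theta)^{d+o(d)}$$
projections are necessary, however they are chosen, and that many Gaussian projections suffice. To exponential order, this is the number of caps of radius $\theta$ needed to cover the sphere (Wyner, 1967). Thus an entire marginal, matched exactly, is worth one point of a codebook. We prove the same correspondence for smooth non-uniform data at high resolution.

### 1.1 Related Work

Khalfin and Klebanov (1994) and Klebanov and Rachev (1996) bounded distances between measures that share finitely many marginals. By duality, this problem is tied to approximation by sums of ridge functions, where Maiorov (1999) found the optimal order for $m=1$. The closest result to ours is that of Geuchen et al. (2024), who obtain the optimal order $K^{-1/(d-m)}$ for Lipschitz functions and every $m$, with unspecified constants depending on $d$ and $m$. Hsu et al. (2021) track the dimension for $L^2$ approximation by random ReLU features, and determine the number of features up to polynomial factors. We obtain the leading constant in the error, and hence the exact exponential growth rate of $K$.

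The usual upper bound shows that matching marginals forces matching moments, and then applies Jackson's theorem (Newman and Shapiro, 1964; see Borda and Cuenin, 2025, for transport bounds from moments). Our upper bounds use the masses of caps instead. Another line of work studies approximate agreement along infinitely many directions (Bobkov and Götze, 2024; Niles-Weed and Shkrob, 2026; Cholaquidis, 2026).

Several of our ingredients are classical. Counting ridge polynomials is standard in ridge approximation, and we combine it with Carathéodory's theorem and a Jackson kernel. Arora et al. (2017) observed that generators of small support approximately fool discriminators of bounded capacity. Here the capacity is unlimited and the fooling is exact. Our use of symmetrization and contraction to discretize an $L^1$ norm follows Talagrand (1990).

## 2 Matching Multiple Projections

Throughout, $d\ge4$ and $1\le m\le d/2$. Let $S$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $\sigma$ and angular distance $\rho$. Let $\mathcal W$ be the 1-Wasserstein distance for $\rho$. The symbols $c,C$ denote positive absolute constants.

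Fix projections $\mathbf W=(W_1,\dots,W_K)$, with $W_k\in\mathbb R^{d\times m}$. We say that $\nu$ *matches* $\mu$ if $W_k^Tx$ has the same law under both for every $k$. By Theorem 3.1 of Neyshabur et al. (2017), the matching distributions are exactly the global optima of their objective, for unrestricted generator and discriminators. The error that the objective leaves uncontrolled is therefore
$$\Delta(\mu,\mathbf W)=\sup\{\mathcal W(\mu,\nu):\ \nu\text{ is a distribution on }S\text{ matching }\mu\}.$$
An independent coupling gives $\Delta(\sigma,\mathbf W)\le\pi/2$. The value $\pi/2$ is the error of a generator that has collapsed to a single point.

For Gaussian projections with $K\ge\binom{d+3}4$, restricting $\nu$ to $S$ loses nothing. Almost surely, the squares and fourth powers of the observed linear forms span all quadratic and quartic forms. Matching then forces $\int(|x|^2-1)^2d\nu=0$.

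## 3 Motivation

We first explain informally why projections should behave like codebook points.

**Limitation.** A marginal imposes infinitely many constraints, but at most $\binom{n+m}m$ of them have degree at most $n$. All these low-degree constraints can be met with $K\binom{n+m}m$ atoms. Blurring the atoms with a positive polynomial kernel of degree $n$ removes every higher frequency, so the marginals become exactly those of $\sigma$. The blur has width $O(d/n)$. When $m=o(d)$, it can be made negligible while the number of atoms remains $Ke^{o(d)}$.

**Consistency.** A projection reveals the mass of every cap centered in its column space. Once these caps cover a typical point many times, their masses control the masses of most other caps of the same radius. The generator and the data then nearly agree after each is blurred over a cap. Blurring leaves $\sigma$ unchanged, so the error is at most about one cap radius.

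## 4 Results

All proofs are in the supplementary material.

**Uniform Data.** Define
$$\theta_*=\arcsin K^{-1/(d-m)},\qquad \gamma=\Big(\frac md\log\frac dm+\frac{\log K}{d^2}\Big)^{1/2}.$$

**Theorem 4.1.** *Suppose $1\le K\le e^{d^2}$.*

*(i) Every $\mathbf W$ satisfies $\Delta(\sigma,\mathbf W)\ge e^{-C\gamma}\theta_*$.*

*(ii) If the $W_k$ have independent standard Gaussian entries, then with probability at least $1-e^{-d}$,*
$$\Delta(\sigma,\mathbf W)\le e^{C\gamma}\theta_*\qquad\text{and}\qquad\sup_\mu\Delta(\mu,\mathbf W)\le2e^{C\gamma}\theta_*,$$
*where $\mu$ ranges over all distributions on $S$.*

When $m=o(d)$ and $\log K=o(d^2)$, we have $\gamma\to0$ and the bounds meet. Gaussian projections are then asymptotically optimal for $\sigma$, and $\sigma$ is the hardest data distribution up to a factor of two. If also $K=e^{o(d)}$, the error tends to $\pi/2$: some global optimum is asymptotically as far from the data as a point mass.

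The construction applies at practical sizes. For the dimensions $d=12288$ and $m=1024$ used by Neyshabur et al., it gives $\Delta(\sigma,\mathbf W)>1/3$ for every choice of up to $10^{100}$ projections.

**Non-Uniform Data.** In the next result, $f$, $m$ and $K$ vary with $d\to\infty$.

**Theorem 4.2.** *Fix $L$. Let $\mu=f\sigma$, where $f$ is a positive $C^2$ density. Suppose the first two derivatives of $\log f$ along unit-speed great circles are at most $Ld$ in absolute value. Put $s=K^{-1/d}$, and assume $s\to0$ and $m\log(d/s)=o(d)$. Then*
$$\inf_{\mathbf W}\Delta(\mu,\mathbf W)=(1+o(1))\,K^{-1/d}\int f^{1-1/d}\,d\sigma .$$
*This value is attained with probability tending to one if the first columns of the $W_k$ are independent samples from $\mu$. It is also asymptotic to the least mean distance from a $\mu$-distributed point to a set of $K$ points of $S$.*

The right side is a high-dimensional form of the quantization formula of Zador (1982). For example, let $\mu$ be the law of $X/|X|$, where $X\sim\mathcal N(0,\Sigma)$ and $\Sigma$ has bounded condition number. Then $f(x)=(\det\Sigma)^{-1/2}(x^T\Sigma^{-1}x)^{-d/2}$, and the optimal error is asymptotic to
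$$K^{-1/d}\left(\frac{(\det\Sigma)^{1/d}}{\operatorname{tr}\Sigma/d}\right)^{1/2}.$$

**Full-Dimensional Data.** The same limit holds for the solid ball.

**Corollary 4.3.** *Let the data be uniform on the unit ball, let generators be supported in the ball, and use the Euclidean 1-Wasserstein distance. Suppose $m=o(d)$ and $(\log K)/d\to\kappa\in(0,\infty)$, and put $D_\kappa=2\sin(\frac12\arcsin e^{-\kappa})$. For every $\mathbf W$, the worst error of a matching generator is at least $D_\kappa-o(1)$. For Gaussian $\mathbf W$, it converges to $D_\kappa$ in probability.*

**Density Error.** The construction also shows that, for $m\le d/2$, the bound stated in Theorem A.2 of Neyshabur et al. cannot be improved by a factor that vanishes with the dimension.

**Proposition 4.4.** *For every $K$ and $\mathbf W$, there are two distinct matching Lipschitz densities supported in the unit ball whose difference $R$ satisfies $\|R\|_\infty\ge c\operatorname{Lip}(R)\,K^{-1/(d-m)}$.*

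## 5 Conclusion

For uniform spherical data, and for smooth spherical data at high resolution, $K$ optimally chosen low-dimensional projections constrain a generator asymptotically as well as $K$ points can represent the data. These statements concern the set of global optima. They do not say which optimum a particular architecture or optimizer selects.

We have not closed the factor of two for worst-case data, or found the exact constant when $m$ is proportional to $d$. We also do not know whether Gaussian projections attain the limit in Theorem 4.2 for non-uniform data.

# Supplementary Material

## A Theory

Write $\alpha=m/d$, let $E_k$ be the column space of $W_k$, and let $\|\eta\|$ be the total variation norm. Let $B(x,r)$ be the closed cap of radius $r$, and $v(r)$ its $\sigma$-measure. On $[0,\pi]$, $v'(r)$ is proportional to $\sin^{d-2}r$. In every dimension $d\ge2$ this gives the standard estimates
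$$\frac{\sin^{d-1}r}{\pi d}\le v(r)\le\sin^{d-1}r\quad(r\le\pi/2),\qquad \frac{v(r)}{r^{d-1}}\text{ is non-increasing on }(0,\infty).\tag{1}$$

For $0<t\le1$ and $u\ge0$ bounded by an absolute constant, we also have
$$\arcsin(te^{-u})\ge e^{-C\sqrt u}\arcsin t.\tag{2}$$
Indeed, $\log\arcsin e^x$ is convex because $\arcsin$ has nonnegative Taylor coefficients. The ratio of the two arcsines is therefore smallest at $t=1$, where it is positive and equals $1-O(\sqrt u)$.

**Def:** A *ghost*, as in tomography, is a finite signed measure on $S$ whose $K$ marginals vanish. A *zonal average* is an operator
$$Z\eta(y)=\int\zeta(\langle x,y\rangle)\,d\eta(x),$$
where $\zeta\ge0$ is bounded and $Z\sigma=1$. We identify a function $g$ with the measure $g\sigma$.

Zonal averages are symmetric and commute with orthogonal maps. They do not increase Lipschitz constants, since the plane rotation taking $x$ to $x'$ moves no point farther than $\rho(x,x')$.

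Let $V_n$ be the span of the functions $p(W_k^Tx)$ on $S$, over all $k$ and all polynomials $p$ of degree at most $n$. Its dimension is at most $K\binom{n+m}m$.

**Lemma A.1.** *(a) If $\eta$ is a ghost, then $Z\eta$ is a ghost, and $Z\eta(y)=0$ for all $y\in E_k\cap S$ and all $k$.*

*(b) If $\zeta$ is a polynomial of degree at most $n$ and $\eta$ annihilates $V_n$, then $Z\eta$ is a ghost.*

**Proof.** The fibers of $W_k^T$ on $S$ are the orbits of the orthogonal maps fixing $E_k$ pointwise. So if a bounded function $g$ depends only on $W_k^Tx$, the same holds for $Zg$. For a ghost $\eta$, this gives $\int g\,dZ\eta=\int Zg\,d\eta=0$. For $y\in E_k$, the function $\zeta(\langle x,y\rangle)$ itself depends only on $W_k^Tx$. This proves (a).

In (b), $Zg$ is an invariant polynomial of degree at most $n$. It is thus a polynomial in the component $x_{E_k}$ and in $|x_{E_k^\perp}|^2$. On $S$ the latter equals $1-|x_{E_k}|^2$, so $Zg\in V_n$ and $\int Zg\,d\eta=0$. ∎

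### Limitation

**Lemma A.2.** *For every integer $N\ge1$, there is a zonal average $J_N$ with a polynomial kernel of degree at most $dN$, whose displacement $\xi=\rho(x,Y)$, $Y\sim J_N\delta_x$, satisfies*
$$\Pr(\xi>t)\le\Big(\frac{20}{Nt}\Big)^d,\qquad\mathbb E\xi\le\frac{40}N.$$

**Proof.** Take the kernel proportional to $\phi(\rho)^d$, where
$$\phi(r)=\left(\frac{\sin(Nr/2)}{N\sin(r/2)}\right)^2$$
is a polynomial of degree $N-1$ in $\cos r$. Since $\phi\ge1/2$ on $[0,1/N]$, the normalizing integral is at least $2^{-d}v(1/N)$. Also $\phi(r)\le(\pi/(Nr))^2$. For $r\ge1/N$, (1) gives
$$v'(r)\le\frac{(d-1)v(r)}r\le\frac{(d-1)(Nr)^{d-1}v(1/N)}r.$$
Hence, for $t\ge1/N$,
$$\Pr(\xi>t)\le(2\pi^2)^d(d-1)\int_t^\infty(Nr)^{-d-1}\frac{dr}r\le\Big(\frac{20}{Nt}\Big)^d.$$
For smaller $t$ the bound is trivial. Integrating its minimum with one bounds the mean. ∎

**Lemma A.3.** *Let $\mu=f\sigma$ be a distribution with $\operatorname{Lip}(\log f)\le L'$. For every $\mathbf W$ and $N$, there is a distribution $a$ with at most $H=K\binom{dN+m}m$ atoms such that*
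$$\Delta(\mu,\mathbf W)\ge\frac{\mathcal W(a,\mu)-80/N}{\mathbb Ee^{L'\xi}}.$$

**Proof.** The space $V_{dN}$ consists of continuous functions and contains the constants. By Carathéodory's theorem, some distribution $a$ with at most $H$ atoms agrees with $\mu$ on it. Put $b=1/\mathbb Ee^{L'\xi}$ and
$$\nu=\mu+bJ_N(a-\mu).$$
The Lipschitz condition gives $bJ_Nf\le f$, so $\nu$ is a probability measure. It matches $\mu$ by Lemma A.1(b). Kantorovich duality gives $\mathcal W(\nu,\mu)=b\,\mathcal W(J_Na,J_N\mu)$. Finally, $J_N$ moves each of $a$ and $\mu$ by at most $40/N$. ∎

**Proof of Theorem 4.1(i).** Apply Lemma A.3 to $\sigma$, with $L'=0$. The caps of radius $\beta$ about the atoms have total measure at most $Hv(\beta)$, so
$$\Delta(\sigma,\mathbf W)\ge\beta\,(1-Hv(\beta))-80/N.\tag{3}$$

Let $s_0=K^{-1/(d-m-1)}$ and $N=\lceil C_1/(\alpha s_0)\rceil$, for an absolute constant $C_1\ge1$ to be chosen. Then
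$$H\le K\big(e(1+N/\alpha)\big)^m\le s_0^{-(d-1)}(9C_1/\alpha^2)^m.$$
Define $\beta\in(0,\pi/2)$ by
$$\sin\beta=s_0\left(\frac{\alpha^3}{9C_1}\right)^{m/(d-1)}.$$
By (1), $Hv(\beta)\le\alpha^m\le\alpha$.

We have $m/(d-1)\le\min(2/3,\,4\alpha/3)$ and $\alpha^{4\alpha}\ge1/5$. Therefore $\beta\ge s_0(9C_1)^{-2/3}/5$. For $C_1$ large enough, this yields
$$80/N\le80\alpha s_0/C_1\le\alpha\beta/2.$$
Thus (3) is at least $(1-3\alpha/2)\beta\ge e^{-3\alpha}\beta$.

Since $s_0\ge K^{-1/(d-m)}e^{-8\log K/d^2}$, we have $\sin\beta\ge e^{-C\gamma^2}\sin\theta_*$. Inequality (2) completes the proof. ∎

The numerical claim in Section 4 follows from (3) with $N=1000$ and $\beta=0.42$. There $\log H<10873$ and $\log v(\beta)<-11000$.

**Proof of Proposition 4.4.** Work on the unit sphere of $\mathbb R^{d+4}$, padding each $W_k$ with four zero rows. Under the uniform measure, the first $d$ coordinates $x$ have density proportional to $(1-|x|^2)_+$.

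Let $\delta=c_1K^{-1/(d-m)}$ and $N=\lceil80/\delta\rceil$. For a small absolute $c_1\le1/2$,
$$\dim V_{(d+4)N}\le K\Big(\frac{Cd}{m\delta}\Big)^m\le K(eC)^d\delta^{-m}<(4\delta)^{-d}.$$
The ball $|x|\le1/2$ contains at least $(4\delta)^{-d}$ points $x_i$ at mutual distances at least $2\delta$. Hence some combination
$$g_0(x)=\sum_ib_i(\delta-|x-x_i|)_+,\qquad\max_i|b_i|=1,$$
annihilates $V_{(d+4)N}$.

By Lemma A.1(b), $g=J_Ng_0$ is a ghost. It depends only on $x$, is bounded by $\delta$, is 1-Lipschitz on the sphere, and is within $\delta/2$ of $g_0$. Consequently $R=(1-|x|^2)_+\,g(x)$ has vanishing marginals and $\|R\|_\infty\ge3\delta/8$. Since $|\nabla_xg|\le(1-|x|^2)^{-1/2}$, we get $\operatorname{Lip}(R)\le1+2\delta\le2$. The normalized positive and negative parts of $R$ are the required densities. ∎

### Consistency

For $0<\theta<\pi/2$ and a signed measure $\eta$ on the closed unit ball, define
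$$T_\theta\eta(y)=\frac{\eta\{x:\langle x,y\rangle\ge\cos\theta\}}{v(\theta)},\qquad y\in S.$$
Then $\|T_\theta\eta\|\le\|\eta\|$. For measures on $S$, this is the zonal average over caps, and it moves points by at most $\theta$.

We use four standard facts (Shalev-Shwartz and Ben-David, 2014, Chapters 6, 9 and 26). Here the $\epsilon_k$ are independent random signs and the $y_k$ are i.i.d.

- *Symmetrization:* $\mathbb E\sup_F\sum_k(\mathbb EF(y_k)-F(y_k))\le2\,\mathbb E\sup_F\sum_k\epsilon_kF(y_k)$, and likewise with the difference reversed.
- *Contraction:* $\mathbb E\sup_{a\in\mathcal A}\sum_k\epsilon_k|a_k|\le\mathbb E\sup_{a\in\mathcal A}\sum_k\epsilon_ka_k$ for bounded $\mathcal A\subset\mathbb R^K$.
- *Massart's lemma:* for finite $\mathcal A$, the last expectation is at most $\max_{a\in\mathcal A}\|a\|_2\sqrt{2\log|\mathcal A|}$.
- *Sauer's lemma:* half-spaces of $\mathbb R^d$ cut at most $(K+1)^{d+1}$ subsets from $K$ points.

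Suprema over measures below are universally measurable, so their expectations are well defined.

**Lemma A.4.** *Let $A\subset S$ be Borel, and let $y_1,\dots,y_K$ be i.i.d. in $A\cup\{*\}$, with law equal to $t\sigma$ on $A$, where $t>0$. Put $\Lambda=Kt\,v(\theta)$ and $\ell=(d+1)\log(K+2)$. Then*
$$U=\sup\Big\{\int_A|T_\theta\eta|\,d\sigma:\ \|\eta\|\le1,\ T_\theta\eta(y_k)=0\text{ whenever }y_k\ne*\Big\}$$
*satisfies $\mathbb EU\le20\sqrt{\ell/\Lambda}$.*

**Proof.** Since $U\le1$, we may assume $\ell\le\Lambda$. Put $F_\eta=v(\theta)T_\theta\eta$ on $A$, and $F_\eta(*)=0$. Then $\Lambda\int_A|T_\theta\eta|\,d\sigma=\sum_k\mathbb E|F_\eta(y_k)|$ for each fixed $\eta$. Therefore
$$\Lambda U\le\sup_{\|\eta\|\le1}\sum_k\big(\mathbb E|F_\eta(y_k)|-|F_\eta(y_k)|\big).$$

Symmetrize, and remove the absolute values by contraction. The resulting sum is linear in $\eta$, so its supremum can be taken over signed point masses. With $D_x=\{y\in A:\langle x,y\rangle\ge\cos\theta\}$, we obtain
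$$\Lambda\,\mathbb EU\le2M,\qquad M=\mathbb E\sup_{|x|\le1}\Big|\sum_k\epsilon_k\mathbf 1_{D_x}(y_k)\Big|.$$

Let $n_*$ be the largest number of samples in one set $D_x$. The lemmas of Sauer and Massart, followed by Jensen's inequality, give $M^2\le4\ell\,\mathbb En_*$. Each $D_x$ contains at most $\Lambda$ samples in expectation, so symmetrization gives $\mathbb En_*\le\Lambda+2M$. Solving the quadratic inequality,
$$M\le8\ell+2\sqrt{\ell\Lambda}\le10\sqrt{\ell\Lambda}.\qquad∎$$

Taking one sample from each subspace would lose the dependence on $m$. We recover it by applying the lemma locally, so that a subspace can contribute to every neighborhood it crosses.

**Lemma A.5.** *There is an absolute $C_0$ with the following property. Suppose $K\le e^{d^2}$, and $\theta\in(0,\pi/2)$ satisfies*
$$\sin\theta=\alpha^{-C_0\alpha}K^{-1/(d-m)}.$$
*For Gaussian $\mathbf W$, with probability at least $1-e^{-d}$, every ghost satisfies $\|T_\theta\eta\|\le\|\eta\|/d$.*

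**Proof.** Put $\lambda=d/m$ and $Q=\lambda^m$. Clearly $Q\ge2^m$, and concavity of $m\log(d/m)$ on $[1,d/2]$ gives $Q\ge d$. The hypothesis implies $K\sin^{d-m}\theta\ge Q^{C_0/2}$. For large $C_0$, we can therefore form $5d^2$ disjoint batches of projections, each of size $K'\ge K/(10d^2)$.

Fix $z\in S$, and put $A_z=B(z,\lambda\theta)$ and $q=(\lambda\theta)^{m-1}$. Let $\sigma_k$ be the uniform probability measure on $E_k\cap S$. We have $\sigma_k(A_z)\le q$. This is trivial if $q\ge1$. Otherwise, $A_z\cap E_k$ lies in a cap of radius $\lambda\theta$ of the smaller sphere, and (1) applies.

Given $\mathbf W$, draw the $y_k$ independently from the sub-probability measures $\sigma_k|_{A_z}/q$, assigning the remaining mass to $*$. Since $\mathbb E\sigma_k=\sigma$, Lemma A.4 applies to each batch with $t=1/q$. Using (1) and $\theta\le\frac\pi2\sin\theta$,
$$\Lambda\ge\frac{K\sin^{d-m}\theta}{10\pi d^3(\pi\lambda/2)^{m-1}}\ge Q^{C_0/2-8},\qquad\ell\le2d^3.$$
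Put $\varepsilon=e^{-m}/(2d)$. For large $C_0$, each batch has $\mathbb EU\le\varepsilon/2$.

Let $U(z)$ be the supremum of $\int_{A_z}|T_\theta\eta|\,d\sigma$ over those $\eta$ with $\|\eta\|\le1$ for which $T_\theta\eta$ vanishes on every $A_z\cap E_k$. It depends only on $z$ and $\mathbf W$, and is at most the value of $U$ in each batch. Markov's inequality and independence of the batches give
$$\Pr(U(z)>\varepsilon)\le2^{-5d^2}.$$
Let $\mathcal B=\{z:U(z)>\varepsilon\}$. By (1), $v(\lambda\theta)\ge v(\theta)\ge K^{-2}/(\pi d)$. Fubini's theorem and Markov's inequality now give
$$\Pr\Big(\sigma(\mathcal B)>\frac{v(\lambda\theta)}{2d}\Big)\le2\pi d^2K^2\,2^{-5d^2}\le e^{-d}.$$

Work outside this event, and let $\eta$ be a ghost of norm one. Let $\eta_z$ be its restriction to $B(z,(\lambda+1)\theta)$. On $A_z$ we have $T_\theta\eta_z=T_\theta\eta$, which vanishes on each $A_z\cap E_k$ by Lemma A.1(a). Hence
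$$v(\lambda\theta)\|T_\theta\eta\|=\int\!\!\int_{A_z}|T_\theta\eta_z|\,d\sigma\,d\sigma(z)\le\int U(z)\|\eta_z\|\,d\sigma(z)\le\varepsilon\,v((\lambda+1)\theta)+\sigma(\mathcal B).$$
By (1), $v((\lambda+1)\theta)\le(1+1/\lambda)^{d-1}v(\lambda\theta)\le e^mv(\lambda\theta)$. The right side is therefore at most $v(\lambda\theta)/d$. ∎

**Proof of Theorem 4.1(ii).** If $\alpha^{-C_0\alpha}K^{-1/(d-m)}\ge1$, then (2) gives $\pi/2\le e^{C\gamma}\theta_*$, and the trivial bounds $\pi/2$ and $\pi$ suffice.

Otherwise, take $\theta$ from Lemma A.5 and work on its event. By (2), $\theta\le e^{C\gamma}\theta_*$. Write $T=T_\theta$, let $\nu$ match $\mu$, and put $\eta=\nu-\mu$. Every $T^j\eta$ is again a ghost, so $\|T^j\eta\|\le2d^{-j}$. For a 1-Lipschitz $g$, telescoping gives
$$\Big|\int g\,dT\eta\Big|\le\sum_{j\ge1}\Big|\int(g-Tg)\,dT^j\eta\Big|\le\frac{2\theta}{d-1}.$$
Passing from $\mu$ to $T\mu$, then to $T\nu$, and then to $\nu$, we conclude that
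$$\mathcal W(\mu,\nu)\le\mathcal W(\mu,T\mu)+\frac{2\theta}{d-1}+\theta.$$
The first term is zero for $\mu=\sigma$, and at most $\theta$ in general. ∎

**Proof of Corollary 4.3.** Let $\mu$ be uniform on the ball, and put $\theta_\infty=\arcsin e^{-\kappa}$.

The proof of Theorem 4.1(i) gives a distribution $J_Na$ that matches $\sigma$ and is within $o(1)$ of $a$. All but $o(1)$ of the mass of $\sigma$ lies at angle at least $\theta_\infty-o(1)$ from the atoms of $a$. Multiply samples of $J_Na$ and of $\sigma$ by an independent radius distributed as $|x|$ under $\mu$. This preserves matching, turns $\sigma$ into $\mu$, and moves both distributions by $o(1)$. The lower bound follows.

For the upper bound, fix $\theta\in(\theta_\infty,\pi/2)$. Apply Lemma A.4 to the normalized first columns, with $A=S$ and $t=1$. Since $Kv(\theta)$ grows exponentially, with probability tending to one, $\|T_\theta(\nu-\mu)\|$ is exponentially small for all matching $\nu$ simultaneously.

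Almost surely, matching also fixes second moments, so $\int(1-|x|^2)\,d\nu=2/(d+2)$. Thus $\nu$ gives mass $1-o(1)$ to the shell $|x|\ge1-d^{-1/2}$. Let $\nu'$ be the radial projection onto $S$ of this part of $\nu$, and define $\theta'$ by $(1-d^{-1/2})\cos\theta'=\cos\theta$. Since $T_\theta\mu\le1$,
$$T_{\theta'}\nu'\le\frac{v(\theta)}{v(\theta')}T_\theta\nu\le e^{o(d)}\big(1+|T_\theta(\nu-\mu)|\big).$$

So $T_{\theta'}\nu'$ gives mass $o(1)$ to sets of exponentially small $\sigma$-measure. For 1-Lipschitz $g$ with $\int g\,d\sigma=0$, Lévy's inequality states that $\sigma(|g|>\delta)\le Ce^{-c\delta^2d}$. It follows that $\int g\,dT_{\theta'}\nu'=o(1)$, uniformly in $g$ and $\nu$. The operator $T_{\theta'}$ moves points by Euclidean distance at most $2\sin(\theta/2)$. Hence the error is at most $2\sin(\theta/2)+o(1)$, and we let $\theta\downarrow\theta_\infty$. ∎

### Non-Uniform Data

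**Proof of Theorem 4.2.** Put $r(x)=(Kf(x))^{-1/d}$. The claimed value is $\bar r=\int r\,d\mu$. The first two derivatives of $\log r$ are bounded by $L$. Since $f=1$ somewhere, $e^{-\pi L}s\le r\le e^{\pi L}s$. Note also that $1/s=e^{o(d)}$. Fix $\delta\in(0,1)$. In this proof, implied constants may depend on $L$ and $\delta$.

*Lower bound.* For $z\in S$, the set $\{x:\rho(x,z)\le(1-\delta)r(x)\}$ lies in a cap about $z$ of radius $(1-\delta)e^{O(s)}r(z)$. On this cap, $f\le e^{O(ds)}f(z)$. By (1), the set has $\mu$-measure at most
$$e^{o(d)}f(z)\big((1-\delta)r(z)\big)^{d-1}=e^{o(d)}(1-\delta)^d/K.$$
By a union bound, the mean distance to any set of $Ke^{o(d)}$ points is at least $(1-\delta)\bar r-o(s)$.

Apply Lemma A.3 with $L'=Ld$ and $N=\lceil d^2/s\rceil$. Then $H\le K(dN+1)^m=Ke^{o(d)}$ and $80/N=o(s)$. Lemma A.2 with $t=s/d$ gives
$$\mathbb Ee^{Ld\xi}\le e^{Ls}+(20e^{\pi L}/d)^d\to1.$$
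Therefore $\Delta(\mu,\mathbf W)\ge(1-\delta-o(1))\bar r$, uniformly in $\mathbf W$.

*Quantization.* The union bound above also bounds the $K$-point quantization error from below. Conversely, (1) gives
$$K\mu\big(B(x,(1+\delta)r(x))\big)\ge(1+\delta)^de^{-o(d)}.$$
So $K$ independent samples all miss this cap with probability $o(s)$, uniformly in $x$. Their expected quantization error is at most $(1+\delta)\bar r+o(s)$.

*Upper bound.* Choose a smooth $\psi\ge0$ supported in $[1,3]$, with $\sum_{j\in\mathbb Z}\psi(j-u)=1$ for all $u$. Define
$$\theta_j=se^{j\delta},\qquad\chi_j(y)=\psi\big(\delta^{-1}\log(\theta_j/r(y))\big),\qquad A_j=\{\chi_j>0\}.$$
Only $O(1)$ of the $\chi_j$ are nonzero, and we keep only those indices. These functions sum to one and have first and second derivatives of size $O(1)$. On $A_j$ we have $e^\delta r\le\theta_j\le e^{3\delta}r$. Write $T_j=T_{\theta_j}$.

On $A_j$, the density satisfies $f\ge t_j:=(e^\delta/\theta_j)^d/K$. Let $X_k\sim\mu$ be the first column of $W_k$. If $X_k\in A_j$, keep it with probability $t_j/f(X_k)$. In all other cases replace it by $*$. Lemma A.4 applies with
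$$\Lambda=(e^\delta/\theta_j)^dv(\theta_j)\ge e^{\delta d-o(d)},\qquad\ell=O(d^3),$$
and gives $\mathbb EU=o(s^2)$. By Lemma A.1(a), with probability tending to one,
$$\int_{A_j}|T_j\eta|\,d\sigma\le s^2\|\eta\|\qquad\text{for every }j\text{ and every ghost }\eta.\tag{4}$$

Let $\nu$ match $\mu$, and let $g$ be 1-Lipschitz with $|g|\le\pi$. Put $\tilde g=\sum_jT_j(\chi_jg)$, and write
$$\int g\,d(\nu-\mu)=\int(g-\tilde g)\,d\nu+\int\tilde g\,d(\nu-\mu)+\int(\tilde g-g)\,d\mu.\tag{5}$$
The middle term is $O(s^2)$, by (4) and the symmetry of $T_j$.

For the first term, pair the points of a cap that are opposite about its center. The linear term in Taylor's formula cancels, so $T_j\chi_j=\chi_j+O(s^2)$. Consequently
$$|\tilde g-g|\le\sum_j\theta_jT_j\chi_j+\pi\Big|\sum_jT_j\chi_j-1\Big|\le e^{3\delta}r+O(s^2).$$
Since $\operatorname{Lip}(r)=O(s)$, the first term of (5) is at most $e^{3\delta}\bar r+O(s)\mathcal W(\mu,\nu)+O(s^2)$.

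The last term of (5) equals $\sum_j\int\chi_jg\,(T_jf-f)\,d\sigma$. Let $M_tf(x)$ be the mean of $f$ over the boundary of $B(x,t)$. For $t<\pi/2$, the divergence theorem and the formula for $v'$ give
$$\partial_tM_tf=\frac{v(t)}{v'(t)}\,T_t(\operatorname{div}\nabla f),\qquad\frac{v(t)}{v'(t)}\le\frac{\tan t}{d-1}.$$
For Lipschitz $h$, integrate by parts and use $\int|\nabla f|\,d\sigma\le Ld$:
$$\Big|\partial_t\int h\,M_tf\,d\sigma\Big|=\frac{v(t)}{v'(t)}\Big|\int\langle\nabla T_th,\nabla f\rangle\,d\sigma\Big|\le2L\operatorname{Lip}(h)\tan t.$$
Now $M_0f=f$, and $T_j$ is an average of the $M_t$ with $t\le\theta_j$. Taking $h=\chi_jg$ shows that the last term of (5) is $O(s^2)$.

Taking the supremum over $g$ in (5), we obtain
$$(1-O(s))\,\mathcal W(\mu,\nu)\le e^{3\delta}\bar r+O(s^2)$$
for all matching $\nu$. Since $\delta$ was arbitrary, the theorem follows. ∎
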